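# Detecting adversarial attacks planned from noisy observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adversary moves each point of a standard normal sample $X_1,\dots,X_n$ by $\pm a$. The attack becomes detectable at $a\asymp n^{-1/4}$ if the signs are chosen blindly, and at $a\asymp 1/\sqrt{\ln n}$ if they are chosen after seeing the sample. We find the threshold when the adversary sees only a copy of the sample with correlation $\rho$. Above a critical value $\rho_c=0.639\ldots$, the noise costs the adversary nothing, even inside the critical window. Below it, the threshold drops according to an explicit formula. For $\rho=n^{-\beta}$, the threshold constant is a step function of $\beta$.

## 1. Introduction

Let $W_i,Z_i$, $i=1,\dots,n$, be independent $N(0,1)$ variables. For $0<\rho\le1$, put
$$X_i=\rho W_i+\tau Z_i,\qquad \tau=\sqrt{1-\rho^2}.$$
The data are $\boldsymbol X=(X_1,\dots,X_n)$. The adversary observes only $\boldsymbol W$. Using $\boldsymbol W$ and private randomness, it picks $\boldsymbol\theta\in\{-a,a\}^n$. A classifier who knows $a$ and $\rho$ receives $\boldsymbol X'$ and must choose between
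$$H_0:\ \boldsymbol X'=\boldsymbol X,\qquad\qquad H_1:\ \boldsymbol X'=\boldsymbol X+\boldsymbol\theta .$$
A test is a Borel set $\Omega$ on which $H_0$ is accepted. The adversary may adapt its strategy to the test, so the best total error is
$$R_n(a,\rho)=\inf_\Omega\Big[P(\boldsymbol X\notin\Omega)+\sup_{\boldsymbol\theta}P(\boldsymbol X+\boldsymbol\theta\in\Omega)\Big],$$
where the supremum runs over all strategies.

Smirnov [10] introduced this problem for $\rho=1$. With $a=c/\sqrt{\ln n}$, he proved that $R_n\to0$ if $c>\pi$ and $R_n\to1$ if $c<\pi/\sqrt2$. He contrasted this with a blind adversary, who is caught once $a\gg n^{-1/4}$. We ask what lies between these two cases: how well must the adversary see the data?

The answer involves the function
$$\Lambda(\rho)=\min_{0<u\le1}\frac{\cosh (us)}{u\cosh((2-u)s)},\qquad\text{where } s\ge0,\quad \cosh 2s=\rho^{-2}.\tag{1.1}$$
Let $\rho_c=0.639\ldots$ be the value of $\rho$ at which $2s\tanh s=1$. Lemma 4 shows that $\Lambda=1$ for $\rho\ge\rho_c$ and $\Lambda<1$ for $\rho<\rho_c$. It also gives
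$$\Lambda(\rho)\sim\lambda\rho^2\ln(1/\rho)\quad(\rho\to0),\qquad \lambda=\min_{t>1}\frac{1+t}{\ln t}=3.591\ldots\tag{1.2}$$

| $\rho$ | $0.1$ | $0.3$ | $0.5$ | $\ge\rho_c$ |
|---|---|---|---|---|
| $\pi\sqrt{\Lambda(\rho)}$ | $0.97$ | $2.22$ | $2.96$ | $\pi$ |

**Proposition 1 (Threshold).** *Let $\rho$ be fixed or, more generally, satisfy $\ln(1/\rho)=o(\ln n)$. For a constant $c>0$, let*
$$a=c\sqrt{\Lambda(\rho)/\ln n}.$$

1. *If $c>\pi$, then $R_n(a,\rho)\to0$.*
2. *If $c<\pi$, then $R_n(a,\rho)\to1$.*

Above $\rho_c$, the entire limiting risk curve is unaffected by the noise. Let $\Phi$ be the standard normal distribution function.

**Proposition 2 (Moderate noise is free).** *For every fixed $\rho>\rho_c$,*
$$\sup_{a>0}\Big|R_n(a,\rho)-2\Phi\big(-\sqrt{2n}\,e^{-\pi^2/2a^2}\big)\Big|\to0 .$$

Thus $\sup_a|R_n(a,\rho)-R_n(a,1)|$ tends to $0$ for $\rho>\rho_c$ and to $1$ for $\rho<\rho_c$. At $\rho=\rho_c$ we obtain the threshold but not the risk curve. The endpoint $\rho=1$ also closes the gap between the two constants in [10].

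The proofs are organized as follows. In §3 we reduce the problem to a single number $\chi(a,\rho)$, the least $\chi^2$-divergence from $N(0,1)$ that the adversary can achieve on one observation. The main work is the estimate
$$\ln\frac1{\chi(a,\rho)}=\Big(1+O\big(\sqrt{a/\rho}\big)\Big)\frac{\pi^2\Lambda(\rho)}{a^2}\qquad\text{as } a/\rho\to0,\tag{1.3}$$
which is uniform in $\rho$. Parity forces every attack to change certain Fourier coefficients of the density. The adversary tries to make this change with a perturbation that the unseen noise $Z$ will smooth out. The perturbation cannot be too large, because a density must stay nonnegative. This constraint starts to matter exactly at $\rho_c$. We diagonalize the smoothing in §4 and prove the two halves of (1.3) in §5 and §6.

When $\rho$ decays as a power of $n$, only finitely many moments matter. Let $b_m$ be the supremum of those $b$ for which there is a random sign $\epsilon$, dependent on $W\sim N(0,1)$, such that $W+\epsilon b$ and $W$ have the same first $2m$ moments.

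**Proposition 3 (Strong noise).** *Let $\rho=n^{-\beta}$ and $a\le1$.*

1. *Suppose $\frac1{4m+4}<\beta<\frac1{4m}$ for an integer $m\ge1$, and $a=b\rho$ with $b$ fixed. Then $R_n\to0$ if $b>b_m$, and $R_n\to1$ if $b<b_m$. Moreover,*
$$b_1=\sqrt{8/\pi},\qquad b_m\sim\frac\pi2\sqrt{\lambda/m}\quad(m\to\infty).$$
2. *Suppose $\beta\ge1/4$. Then $R_n\to0$ if $na^4\to\infty$, and $R_n\to1$ if $na^4\to0$, as for a blind adversary.*

Dividing $\boldsymbol X'$ by $\rho$ gives a second reading of these results, in which the noise hampers the classifier.

**Corollary (= Proposition 1).** *Suppose the adversary sees a standard normal sample exactly and moves each point by $\pm c/\sqrt{\ln n}$. Under both hypotheses, independent $N(0,\sigma^2)$ noise is then added to each point. With $\rho=(1+\sigma^2)^{-1/2}$, the detection threshold is $c=\pi\sqrt{\Lambda(\rho)}/\rho$. It equals $\pi\sqrt{1+\sigma^2}$ for $\sigma\le1.202\ldots$, and it is asymptotic to $\pi\sqrt{\lambda\ln\sigma}$ as $\sigma\to\infty$.*

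The test in [10] uses only the residues $X_i'\bmod 2a$. So does Huang's test [5], which is based on $\sum_i\cos(\pi X_i'/a)$ and which we use for the upper bound in Proposition 2. If $a=c/\sqrt{\ln n}$ with $c<\pi$, the vector of residues is asymptotically uniform under both hypotheses. For $\rho<\rho_c$, therefore, Proposition 1 detects attacks that no test of this kind can detect.

Mendelson, Paouris and Vershynin [8] study general perturbation sets. In [5, 8, 10] the data-dependent adversary sees the sample exactly, and we know of no earlier result on this problem for $0<\rho<1$. Adversaries with a noisy view are called *myopic* in coding theory [4]. Oblivious and adaptive adversaries are compared for robust mean testing in [3].

Several of our tools have precedents. Testing against the nearest point of a convex alternative goes back to Le Cam and Birgé; see [2]. Kim [6] used Hermite functions that remain orthogonal after Gaussian smoothing. Polyanskiy and Wu [9] study related $\chi^2$ extremal problems by interpolation. The expansion in moments at high noise is standard; see, e.g., [1]. Lemma 6 adapts the alternating sums in the Gaussian-preserving walks of Liu, Sah and Sawhney [7] and of Smirnov [10].

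## 2. Sparse attacks

Throughout the paper, put
$$b=a/\rho,\qquad W_i'=W_i+\theta_i/\rho,\qquad\text{so that}\qquad X_i'=\rho W_i'+\tau Z_i,$$
with $\boldsymbol\theta=0$ under $H_0$. The vector $\boldsymbol Z$ is independent of $(\boldsymbol W,\boldsymbol\theta)$.

We first treat an easier problem, in which noise merely replaces $a$ by $b$. In this section only, $a$ and $\rho$ are fixed and $\theta_i\in\{-a,0,a\}$. Let $G(b)=\mathbb E\operatorname{sgn}\cos(\pi W/b)$. By [10, Proposition 1(2)], a fully informed adversary with steps in $\{-b,0,b\}$ can force total error $1-o(1)$ while leaving a fraction less than $G(b)+\varepsilon$ of the points unmoved.

**Proposition 4 (Sparse attacks).** *Let $0<G(b)-\varepsilon<G(b)+\varepsilon<1$. If the fraction of zeros in $\boldsymbol\theta$ must be less than $G(b)-\varepsilon$, the best total error tends to $0$. If it need only be less than $G(b)+\varepsilon$, the best total error tends to $1$.*

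*Proof.* For the second claim, apply the quoted attack to $\boldsymbol W$. Adding independent noise cannot help the classifier.

For the first claim, take a Fejér mean $Q(w)=\sum_{j\text{ odd}}c_j\cos(j\pi w/b)$ of $\operatorname{sgn}\cos(\pi w/b)$ such that $\mathbb EQ(W)>G(b)-\varepsilon/2$. Then $|Q|\le1$ and $Q(w\pm b)=-Q(w)$. The trigonometric polynomial
$$Q^*(x)=\sum_jc_j\,e^{j^2\pi^2\tau^2/2a^2}\cos(j\pi x/a)$$
satisfies $\mathbb EQ^*(\rho w+\tau Z)=Q(w)$. Hence $n^{-1}\sum Q^*(X_i')-n^{-1}\sum Q(W_i')$ has second moment $O(1/n)$, uniformly over strategies.

Under $H_0$, the average $n^{-1}\sum Q(W_i')$ tends to $\mathbb EQ(W)$. Under $H_1$, it is at most
$$-n^{-1}\sum Q(W_i)+2(G(b)-\varepsilon),$$
whose limit is less than $\mathbb EQ(W)-\varepsilon$. So the statistic $n^{-1}\sum Q^*(X_i')$ separates the hypotheses. ∎

This might suggest that the threshold for attacks without zeros is $\pi\rho/\sqrt{\ln n}$. Proposition 1 shows that the adversary can do better.

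## 3. Reduction to one observation

Let $p$ and $\gamma$ be the standard normal density and measure, and let $\|\cdot\|$ be the norm of $L^2(\gamma)$. The letter $C$ denotes absolute constants, and "$b$ is small" means that $b$ is below an absolute constant. Put
$$y=\pi/b,\qquad \nu=e^{-\pi^2/2a^2},\qquad Tf(x)=\mathbb Ef(\rho x+\tau Z).$$
The operator $T$ is a self-adjoint contraction of $L^2(\gamma)$. The map $W'\mapsto\rho W'+\tau Z$ takes a signed density $fp$ to $(Tf)p$.

A *rule* is a measurable function $\varphi:\mathbb R\to[0,1]$. It tells the adversary to choose $+a$ with probability $\varphi(W)$ and $-a$ otherwise. Write the resulting densities of $W'$ and $X'$ as $(1+f)p$ and $(1+g)p$, so that $g=Tf$. Define
$$\chi(a,\rho)=\inf_\varphi\|g\|^2 .$$
The adversary can add noise to its own view. Hence $\chi$ is nonincreasing in $\rho$, and $R_n$ is nondecreasing in $\rho$.

The density of $W'$ is at most $p(w-b)+p(w+b)\le2\cosh(bw)p(w)$. The same bound holds for $X'$ with $a$ in place of $b$. Therefore
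$$|f(w)|\le e^{b|w|},\qquad |g(x)|\le e^{a|x|}.\tag{3.1}$$
For real $v$, let
$$L_vf=e^{v^2/2}\int f(w)e^{ivw}\,d\gamma(w).$$
Since $e^{ijyW'}=(-1)^je^{ijyW}$, every rule satisfies the parity constraints
$$L_{jy}f=(-1)^j-1\qquad(j\in\mathbb Z).\tag{3.2}$$
In the same way $\int ge^{i\pi x/a}d\gamma=-2\nu$, so
$$\chi\ge4\nu^2.\tag{3.3}$$

**Lemma 1.** *If $0<a\le1$ and $|g(x)|\le e^{a|x|}$, then $\int|g|^2e^{a|x|}d\gamma\le C\|g\|^{2(1-a^2)}$.*

*Proof.* Write the integrand as $(|g|^2)^{1-a^2}(|g|^2e^{|x|/a})^{a^2}$. Apply Hölder's inequality together with
$$\int|g|^2e^{|x|/a}d\gamma\le\int e^{3|x|/a}d\gamma\le2e^{9/2a^2}.\qquad∎$$

The next lemma covers all strategies, including those that do not act coordinate by coordinate.

**Lemma 2.** *For $a\le1$,*
$$1-\tfrac12\sqrt{e^{n\chi}-1}\ \le\ R_n(a,\rho)\ \le\ \frac C{n\chi}.$$

*Proof.* Applying a rule independently to each coordinate gives $\chi^2$-divergence $(1+\|g\|^2)^n-1$. Total variation is at most half the square root of this, which proves the lower bound.

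The functions $g$ produced by rules form a convex set. Let $g_0$ be the point of least norm in its closure. Then $\int g_0\,d\gamma=0$, $\|g_0\|^2=\chi$ and $|g_0|\le e^{a|x|}$. For every rule,
$$\mathbb Eg_0(X')=\langle g_0,g\rangle\ge\chi .$$
Let $D(w)=\min_\pm\mathbb Eg_0(\rho w\pm a+\tau Z)$. The rule that picks the minimizing sign shows that $\mathbb ED(W)\ge\chi$. By Lemma 1 and (3.3),
$$V:=\mathbb Eg_0(X+a)^2+\mathbb Eg_0(X-a)^2\le2\int g_0^2e^{a|x|}d\gamma\le C\chi^{1-a^2}\le Ce^{\pi^2}\chi .$$

Accept $H_0$ if $S=\sum_i g_0(X_i')<n\chi/2$. By Chebyshev's inequality, the false alarm probability is at most $4/(n\chi)$.

Under $H_1$, write $S=\mathbb E[S\mid\boldsymbol W,\boldsymbol\theta]+N$. The first term is at least $\sum_i D(W_i)$, which has mean at least $n\chi$ and variance at most $nV$. The $X_i'$ are independent given $(\boldsymbol W,\boldsymbol\theta)$, so $\mathbb EN^2\le nV$. Applying Chebyshev's inequality to both terms, the probability of accepting $H_0$ is at most $32V/(n\chi^2)$. ∎

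## 4. Hermite functions

Let $\rho<1$ and $q=e^{-2s}$, so that $\rho^2=2q/(1+q^2)$. Define
$$F(t)=\frac{(1+q^2)(1+t)}{2(1+q^2t)},\qquad K(t)=tF'(t),\qquad J(t)=F(t)-K(t)\ln t .$$
Let $h_k$ be the orthonormal Hermite polynomials, given by $\sum_k h_k(x)z^k/\sqrt{k!}=e^{xz-z^2/2}$. Mehler's formula states that, for $0<z<1$,
$$\sum_{k\ge0} z^kh_k(x)h_k(x')=\frac1{\sqrt{1-z^2}}\exp\frac{2zxx'-z^2(x^2+x'^2)}{2(1-z^2)}.\tag{4.1}$$
Put $\kappa=(1-q^2)/(1+q^2)=\sqrt{1-\rho^4}$. The functions
$$\psi_k(w)=(\pi\kappa)^{-1/4}\,h_k\big(\sqrt{2/\kappa}\,w\big)\,e^{-w^2/2\kappa}$$
form an orthonormal basis of the *unweighted* space $L^2(dw)$. For $f\in L^2(dw)$, write $f_k=\int f\psi_k\,dw$. Each $L_v$ is a bounded functional on this space.

**Lemma 3.** *Let $q\le1/2$ and $\mu=\sqrt{(1+q^2)/(4\pi)}$.*

(a) *For $f\in L^2(dw)$, we have $\|Tf\|^2=\mu\sum_k q^k|f_k|^2$.*

(b) *For $0<b\le1$, both the supremum and the Lebesgue integral of $|\psi_k(w)|e^{b|w|}$ are at most $Cb^{-1}e^{bk}$.*

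(c) *For $0<t<q^{-2}$,*
$$M_v(t):=\sum_k t^k|L_v\psi_k|^2=\sqrt{\frac{1-q^4}{4\pi(1-q^4t^2)}}\;e^{v^2F(t)}.$$

*Proof.* By (4.1),
$$\sum_k z^k\psi_k(w)\psi_k(w')=\frac1{\sqrt{\pi\kappa(1-z^2)}}\exp\Big(-\frac{(1+z^2)(w^2+w'^2)-4zww'}{2\kappa(1-z^2)}\Big).\tag{4.2}$$
At $z=q$, the right side multiplied by $\mu$ is the density of a standard normal pair with correlation $\rho^2$. The integral of $f(w)\overline{f(w')}$ against this density is $\|Tf\|^2$. This proves (a).

Next take $w=w'$ and $z=e^{-2b}$ in (4.2). Since $3/5\le\kappa\le1$ and $\tanh b\ge3b/4$,
$$\psi_k(w)^2\le Cb^{-1/2}e^{2bk}e^{-3bw^2/4}.$$
Part (b) follows because $|w|\le1+w^2/4$.

For (c), apply $L_v$ to the generating function
$$\sum_k\psi_k(w)\frac{z^k}{\sqrt{k!}}=(\pi\kappa)^{-1/4}e^{z^2/2}e^{-(w-\sqrt{2\kappa}\,z)^2/2\kappa}.$$
The resulting Gaussian integral equals
$$\Big(\frac{1-q^4}{4\pi}\Big)^{1/4}\exp\Big(\frac{(1+q^2)v^2}4+iq\xi z+\frac{q^2z^2}2\Big),\qquad \xi=\frac vq\sqrt{\frac{1-q^4}2}.$$
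Comparing coefficients gives
$$L_v\psi_k=\Big(\frac{1-q^4}{4\pi}\Big)^{1/4}e^{(1+q^2)v^2/4}(iq)^kh_k(\xi).$$
Now use (4.1) with $x=x'=\xi$ and $z=q^2t$. ∎

The substitution $t=q^{-u}$ gives $\rho^2F(t)=\cosh(us)/\cosh((2-u)s)$. Thus (1.1) becomes
$$\frac{\Lambda(\rho)}{\rho^2}=\ln(1/q)\min_{1<t\le1/q}\frac{F(t)}{\ln t}.\tag{4.3}$$
Let $t_*$ be the minimizer.

**Lemma 4.** *We have $\Lambda=1$ for $\rho\ge\rho_c$ and $\Lambda<1$ for $\rho<\rho_c$, and (1.2) holds. If $\rho_c<\rho<1$, then $t_*=1/q$ and $J(t_*)>0$. For every $\rho<1$,*
$$J(t_*)\ge0,\qquad J(t_*)+K(t_*)\ln(1/q)=\Lambda/\rho^2.\tag{4.4}$$
*If $q\le1/2$, then $2\le t_*\le6$ and $\Lambda/\rho^2\asymp\ln(1/q)$. In this case $K'$ and $-J'$ lie between positive absolute constants on $[3/2,t_*]$.*

*Proof.* On $(1,1/q]$,
$$K'(t)=\frac{(1-q^4)(1-q^2t)}{2(1+q^2t)^3}>0,\qquad J'=-K'\ln t<0,\qquad \Big(\frac F{\ln t}\Big)'=-\frac J{t\ln^2t}.$$
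Also $J(1)=1$. Hence $t_*=1/q$ if $J(1/q)\ge0$, and otherwise $t_*$ is the zero of $J$. In both cases (4.4) follows from (4.3).

The sign of $J(t)$ is that of
$$(1+t)(1+q^2t)-(1-q^2)\,t\ln t.\tag{4.5}$$
At $t=1/q$ this is the sign of $1-2s\tanh s$. Since $\rho^2F(1/q)=1$, the claims about $\rho_c$ follow for $\rho<1$. The value $\Lambda(1)=1$ is immediate from (1.1).

Expression (4.5) is positive at $t=2$, and it is negative at $t=6$ if $q\le1/6$. Thus $2\le t_*\le6$ whenever $q\le1/2$. The bounds on $\Lambda/\rho^2$, $K'$ and $J'$ now follow from the formulas above, since $q^2t\le1/2$.

Finally, as $\rho\to0$, we have $F(t)\to(1+t)/2$ uniformly on $[2,6]$ and $\ln(1/q)\sim2\ln(1/\rho)$. This gives (1.2). ∎

## 5. Proof of (1) of Proposition 1

**Lemma 5.** *For small $b$ and all $\rho$, we have $\ln(1/\chi)\le(1+Cb)\,\pi^2\Lambda/a^2$.*

*Proof.* If $\rho^2>4/5$, then $\Lambda=1$ and (3.3) suffices. Otherwise $q\le1/2$. Write $t_*=q^{-u}$, where $0<u\le1$.

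Suppose first that $f\in L^2(dw)$ and $|f|\le e^{b|w|}$. Lemma 3 gives two bounds on its coefficients:
$$|f_k|\le Cb^{-1}e^{bk},\qquad |f_k|\le Cq^{-k/2}\|Tf\|.$$
Their geometric mean with weights $1-u$ and $u$ yields
$$|f_k|\le Cb^{-1}e^{bk}\,t_*^{k/2}\,\|Tf\|^u .$$
By the Cauchy–Schwarz inequality and $\sum_k e^{-2bk}\le C/b$,
$$|L_yf|^2=\Big|\sum_k f_kL_y\psi_k\Big|^2\le Cb^{-3}M_y(t_*e^{4b})\,\|Tf\|^{2u}.\tag{5.1}$$
For small $b$ we have $q^2t_*e^{4b}\le3/4$. Since $F'\le1/2$ and $t_*\le6$, Lemma 3(c) gives $M_y(t_*e^{4b})\le Ce^{y^2(F(t_*)+Cb)}$.

Now let $f$ come from a rule. By (3.1), inequality (5.1) applies to $f\mathbf 1_{[-N,N]}$. These truncations converge to $f$ in $L^2(\gamma)$, so (5.1) holds for $f$. Its left side equals $4$ by (3.2). Taking logarithms and using $\ln(C/b^3)\le Cby^2$, we obtain
$$u\ln(1/\chi)\le y^2\big(F(t_*)+Cb\big).$$
It remains to note that $F(t_*)\ge1$ and, by (4.3), $y^2F(t_*)/u=\pi^2\Lambda/a^2$. ∎

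Under the assumptions of Proposition 1, Lemma 4 gives
$$b^2=\frac{c^2\Lambda}{\rho^2\ln n}\le \frac{Cc^2\ln(2/\rho)}{\ln n}\to0 .\tag{5.2}$$
Hence $\chi\ge n^{-\pi^2/c^2-o(1)}$. If $c>\pi$, then $n\chi\to\infty$, and Lemma 2 proves (1).

## 6. Proof of (2) of Proposition 1, and of Proposition 2

We first show that for small perturbations of the density, the parity constraints are the only obstacle.

**Lemma 6.** *Let $b\le1$. Every continuous real function $f$ that satisfies (3.2) and $|f|\le b^2/4$ comes from a rule.*

*Proof.* Let $\tilde p=(1+f)p$. Put $d_k(w)=p(w+kb)$ for even $k$, and $d_k(w)=\tilde p(w+kb)$ for odd $k$. The function $\sum_{k\in\mathbb Z}(-1)^kd_k$ is continuous and $2b$-periodic. Its integral against $e^{ijyw}$ over a period is
$$e^{-j^2y^2/2}\big[1-(-1)^j(1+L_{jy}f)\big]=0 .$$
So this function vanishes identically. Consequently, the functions
$$p_\pm=d_{\pm1}-d_{\pm2}+d_{\pm3}-\cdots$$
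satisfy $p_++p_-=p$.

We have $e^{-b^2/2}\le1+f\le e^{b^2/2}$, and $p(x+b)\le e^{-b^2/2}p(x)$ for $x\ge0$. Thus for $w\ge0$ the sequence $d_0,d_1,d_2,\dots$ is nonincreasing, and $0\le p_+(w)\le p(w)$. In the same way $0\le p_-(w)\le p(w)$ for $w\le0$. Therefore $\varphi=p_+/p$ takes values in $[0,1]$ everywhere.

By definition, $p_+(w-b)=\tilde p(w)-p(w+b)+p_+(w+b)$. So under the rule $\varphi$, the density of $W'$ is $p_+(w-b)+p_-(w+b)=\tilde p(w)$. ∎

**Lemma 7.** *For small $b$ and all $\rho$, we have $\ln(1/\chi)\ge(1-C\sqrt b)\,\pi^2\Lambda/a^2$.*

*Proof.* Since $\chi$ is nonincreasing in $\rho$, and $\Lambda=1$ for $\rho^2\ge4/5$, we may assume $q\le1/2$. Put $\delta=\sqrt b$. We solve each parity constraint separately and then combine the solutions.

*One constraint.* Let $j\ge1$ be odd, $v=jy$ and $t\in[3/2,t_*]$. The numbers
$$\alpha_k=t^k|L_v\psi_k|^2/M_v(t)$$
form a probability distribution. Its mean and variance are the first two derivatives of $\ln M_v$ with respect to $\ln t$. By Lemma 3(c), they are $v^2K(t)+O(1)$ and $O(v^2)$. Let
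$$I=\{k\ge0:\ |k-v^2K(t)|\le\delta v^2\}.$$
Chebyshev's inequality gives $\alpha(I)\ge1-C/(\delta v)^2\ge1-Cb$. Define
$$\Psi_j=\frac1{\alpha(I)M_v(t)}\sum_{k\in I}t^k\,\overline{L_v\psi_k}\;\psi_k .$$
Then $L_v\Psi_j=1$. Orthonormality and Lemma 3(a) give
$$\int|\Psi_j|^2dw\le\frac{\max_{k\in I}t^k}{\alpha(I)M_v(t)},\qquad \|T\Psi_j\|^2\le\frac{\mu\max_{k\in I}(qt)^k}{\alpha(I)M_v(t)}.\tag{6.1}$$

Since $K(t)\le3$, every $k\in I$ is at most $4v^2$. By Lemma 3(b) and Cauchy–Schwarz,
$$\sup_w|\Psi_j(w)|e^{b|w|}\le Cb^{-1}v\,e^{4bv^2}\Big(\int|\Psi_j|^2dw\Big)^{1/2}.$$
The prefactor is at most $e^{C\delta v^2}$, and $M_v(t)\ge C^{-1}e^{v^2F(t)}$. Hence (6.1) yields, uniformly in $j$ and $t$,
$$\sup_w|\Psi_j(w)|e^{b|w|}\le\exp\big(-\tfrac12v^2[J(t)-C\delta]\big),\tag{6.2}$$
$$\|T\Psi_j\|^2\le\exp\big(-v^2[J(t)+(K(t)-C\delta)\ln(1/q)]\big).\tag{6.3}$$

Choose $t=t_*-C_1\delta$, where $C_1$ is a large absolute constant. By Lemma 4, $J(t_*)\ge0$ and $-J'$ is bounded below, so the bracket in (6.2) is at least $2\delta$. By (4.4) and $\Lambda/\rho^2\asymp\ln(1/q)$, the bracket in (6.3) is at least $(1-C\delta)\Lambda/\rho^2$. Thus
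$$\sup_w|\Psi_j(w)|e^{b|w|}\le e^{-\delta j^2y^2},\qquad \|T\Psi_j\|^2\le e^{-(1-C\delta)j^2\pi^2\Lambda/a^2}.\tag{6.4}$$

*All constraints.* We modify $\Psi_j$ so that it does not affect the other constraints. Define
$$A_jf(w)=\frac1{2b}\int_{-b}^be^{-ij\pi z/b}f(w-z)\frac{p(w-z)}{p(w)}\,dz .$$
By Fubini's theorem, $L_{ly}A_jf$ equals $L_{jy}f$ if $l=j$, and equals $0$ for all other integers $l$. Since $p(w-z)/p(w)=e^{z(w-z)+z^2/2}$,
$$\sup|A_jf|\le2\sup_w|f(w)|e^{b|w|}.$$
Let $B_j$ be the same operator with $a$ in place of $b$. A shift of $W'$ by $z$ shifts $X'$ by $\rho z$, so $TA_j=B_jT$. Jensen's inequality and Lemma 1 give, whenever $|g|\le1$,
$$\|B_jg\|^2\le\sup_{|z|\le a}\int|g(x)|^2e^{xz+z^2/2}d\gamma(x)\le C\|g\|^{2(1-a^2)}.\tag{6.5}$$

Now set
$$f=-4\operatorname{Re}\sum_{j\ge1\text{ odd}}A_j\Psi_j .\tag{6.6}$$
By (6.4), the series converges uniformly, and $|f|\le8\sum_j e^{-\delta j^2y^2}\le b^2/4$ for small $b$. Since $L_v\bar h=\overline{L_{-v}h}$, the function $f$ satisfies (3.2). By Lemma 6, it comes from a rule.

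Finally, $|T\Psi_j|\le1$, so (6.4) and (6.5) give
$$\sqrt\chi\le\|Tf\|\le C\sum_{j\ge1}e^{-(1-C\delta)j^2\pi^2\Lambda/2a^2}.$$
By (4.3), $\Lambda/a^2\ge1/b^2$. Hence the sum is at most twice its first term, and the constant factor is absorbed into the error $C\delta$. ∎

Lemmas 5 and 7 together prove (1.3). In Proposition 1, Lemma 7 and (5.2) give $\chi\le n^{-\pi^2/c^2+o(1)}$. If $c<\pi$, then $n\chi\to0$, and Lemma 2 proves (2).

*Proof of Proposition 2.* It suffices to consider sequences $a=a_n$ along which $\sqrt n\,\nu\to\omega\in[0,\infty]$, and to show that $R_n\to2\Phi(-\sqrt2\,\omega)$.

For the upper bound, accept $H_0$ when $\sum_i\cos(\pi X_i'/a)>0$. Every attack reverses the sign of this sum. Under $H_0$, its terms have mean $\nu$ and variance at most $1$. If $\omega=\infty$, both errors tend to zero by Chebyshev's inequality. If $\omega<\infty$, then $a\to0$ and the variance tends to $1/2$. By the central limit theorem, each error tends to $\Phi(-\sqrt2\,\omega)$.

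For the lower bound, let $\omega<\infty$. By monotonicity in $\rho$, we may assume $q\le1/2$. Since $J(1/q)>0$ is now a fixed number, the construction in Lemma 7 works with $t=1/q$ for all large $n$. By Lemma 3(c), $M_{jy}(1/q)=\mu\nu^{-2j^2}$. So (6.1) gives
$$\|T\Psi_j\|^2\le(1+Cb)\,\nu^{2j^2}.$$
By (6.5), the terms of (6.6) with $j\ge3$ contribute $o(\nu)$ to $Tf$ in norm.

Let $\zeta(x)=e^{-i\pi x/a}$. Then $\langle T\Psi_1,\zeta\rangle=\nu L_y\Psi_1=\nu$, and therefore
$$\|T\Psi_1-\nu\zeta\|^2=\|T\Psi_1\|^2-\nu^2\le Cb\nu^2 .$$
Also $|T\Psi_1-\nu\zeta|\le1$ and $\nu^{-2a^2}=e^{\pi^2}$. Thus (6.5) gives $\|B_1(T\Psi_1-\nu\zeta)\|=o(\nu)$. Moreover,
$$B_1\zeta(x)=\zeta(x)\,\frac1{2a}\int_{-a}^ae^{xz-z^2/2}dz,$$
so $\|B_1\zeta-\zeta\|\to0$. We conclude that $g=Tf$ satisfies
$$\|g+4\nu\cos(\pi x/a)\|=o(\nu),\qquad \sup|g|\le b^2/4\to0,\qquad\int g\,d\gamma=0 .$$

Apply this rule independently to each coordinate. Under $H_0$, the relations above imply that $\sum_i g(X_i)$ converges in law to $N(0,8\omega^2)$, and that $\sum_i g(X_i)^2\to8\omega^2$ in probability. The log-likelihood ratio
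$$\ell_n=\sum_i\ln(1+g(X_i))=\sum_i g(X_i)-\big(\tfrac12+o(1)\big)\sum_i g(X_i)^2$$
therefore converges in law to $N(-4\omega^2,8\omega^2)$. Consequently,
$$R_n\ge\mathbb E\min(1,e^{\ell_n})\to2\Phi(-\sqrt2\,\omega).\qquad∎$$

## 7. Proof of Proposition 3

Since $Th_k=\rho^kh_k$, every rule satisfies
$$\|g\|^2=\sum_{k\ge1}\rho^{2k}\big(\mathbb Eh_k(W')\big)^2,\qquad \sum_{k\ge1}\big(\mathbb Eh_k(W')\big)^2=\|f\|^2\le2e^{2b^2},\tag{7.1}$$
where the last bound comes from (3.1).

Suppose that $W+\epsilon b$ has the first $2m$ moments of $N(0,1)$. For $0<r<1$, so does $rW+\sqrt{1-r^2}\,Z+\epsilon rb$, which is a standard normal variable moved by $\pm rb$. Thus for every $b<b_m$ some rule preserves $2m$ moments. Replacing $\varphi(w)$ by $\frac12(\varphi(w)+1-\varphi(-w))$ symmetrizes $W'$, so the moment of order $2m+1$ is preserved as well. By (7.1),
$$\chi(b\rho,\rho)\le2e^{2b^2}\rho^{4m+4}\qquad(b<b_m).\tag{7.2}$$

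The set of rules is weak-$*$ compact in $L^\infty(\gamma)$, and each $\mathbb Eh_k(W')$ is weak-$*$ continuous in $\varphi$. For $b>b_m$, the sum $\sum_{k=1}^{2m}(\mathbb Eh_k(W'))^2$ never vanishes, so it has a positive minimum $\eta(b,m)$. Hence
$$\chi(b\rho,\rho)\ge\eta(b,m)\,\rho^{4m}\qquad(b>b_m).\tag{7.3}$$
For the stated range of $\beta$, we have $n\rho^{4m}\to\infty$ and $n\rho^{4m+4}\to0$. Lemma 2 now gives the threshold in (1).

Preserving the second moment requires $b=-2\mathbb E[\epsilon W]\le2\mathbb E|W|$. The choice $\epsilon=-\operatorname{sgn}W$ attains equality and preserves the mean. Thus $b_1=\sqrt{8/\pi}$.

To find the asymptotics of $b_m$, fix a small $b$ and let $\rho\to0$. By (1.2) and (1.3), every limit point of $\ln\chi(b\rho,\rho)/\ln\rho$ equals $(1+O(\sqrt b))\lambda\pi^2/b^2$. Comparison with (7.2) and (7.3) gives
$$b<b_m\ \Longrightarrow\ 4m+4\le(1+C\sqrt b)\frac{\lambda\pi^2}{b^2},$$
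$$b>b_m\ \Longrightarrow\ 4m\ge(1-C\sqrt b)\frac{\lambda\pi^2}{b^2}.$$
Fix $0<\varepsilon<1$ and take $b=(1\pm\varepsilon)\frac\pi2\sqrt{\lambda/m}$. For large $m$, the plus sign violates the first conclusion and the minus sign violates the second. So $b_m$ lies between these two values, which completes the proof of (1).

For (2), the rule $\varphi\equiv1/2$ gives $g=e^{-a^2/2}\cosh(ax)-1$, so $\chi\le\cosh(a^2)-1\le a^4$. In the other direction, every rule satisfies
$$\sqrt2\,\|g\|\ge\int(x^2-1)g\,d\gamma=a^2+2\rho\,\mathbb E[W\theta]\ge a^2-2a\rho .$$
If $na^4\to\infty$ and $\rho\le n^{-1/4}$, then $\rho=o(a)$, and so $n\chi\to\infty$. Both claims now follow from Lemma 2. ∎
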